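# MINIMAX $L_2$-RATES FOR ESTIMATING A BOUNDED POISSON INTENSITY FROM A SINGLE REALIZATION, WITHOUT PERIODICITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Poisson process is observed once, in a window $[0,n]$. Its intensity is bounded and Hölder continuous in mean square, but need not have a period. Let $N=N(m,\varepsilon)$ be the number of templates needed to approximate all its pieces of length $m$ with root mean square error $\varepsilon$. We construct one estimator, using only $n$ and a bound on the intensity, whose mean squared error, averaged over the window, is at most a constant times $\varepsilon^2+\log(2N)/m+N(\log n)^2/n$ for all $m\le n/5$ and $\varepsilon\le1$. Thus, up to logarithms, an unknown template costs one parameter, whatever its length. On any class $N\le\Phi$, with $\Phi$ subject to two monotonicity conditions, we prove a minimax lower bound of the same form without the factor $(\log n)^2$. The estimator attains this bound if $\Phi$ has a doubling property. For $\Phi=Km^\kappa\varepsilon^{-d}$ with $K,d\ge1$ and $\kappa\ge0$, the minimax risk has exact order $((\log n)^\kappa/n)^{2/(2+d+2\kappa)}$. For stationary random intensities the same bounds hold at each given point. The estimator is not computationally practical.

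AMS 2010 subject classifications: 62G05, 62G20, 62C20, 60G55, 37A35.

Key words and phrases: Poisson process, intensity function, single realization, neighboring pieces, covering numbers, slow entropy, minimax rate, $L_2$-convergence.

## 1. INTRODUCTION

Let $X$ be a Poisson process on $\mathbf R$ with unknown intensity $\lambda$, of which we see one realization in $[0,n]$. Enlarging the window adds no data near a fixed point $s$, so $\lambda(s)$ can only be estimated by borrowing from elsewhere. For cyclic $\lambda$, Mangku [14] superposes the cycles by means of a period estimator, which is assumed to be sufficiently accurate with probability one. He proves that a nearest neighbor estimator computed from the superposed points is $L_2$-consistent.

The period serves only to say which pieces of the window are alike. We ask how well $\lambda$ can be estimated when many pieces are alike but no rule says which ones.

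We allow $\lambda$ to be random. In that case it is a jointly measurable process, $X$ is Poisson given $\lambda$, and $\mathbf E$ also averages over $\lambda$. We assume throughout that, for some $L\ge1$ and $0<\gamma\le1$,

$$0\le\lambda\le L,\qquad \mathbf E\int_t^{t+1}(\lambda(v+u)-\lambda(v))^2dv\le L|u|^\gamma\quad(t\in\mathbf R,\ |u|\le1). \tag{1}$$

This permits jumps. For an integer $m\ge1$ and $0<\varepsilon\le1$, let $N_\lambda(m,\varepsilon)$ be the least $N$ for which there are non-random *templates* $g_1,\dots,g_N\in L_2[0,m]$ with

$$\mathbf E\min_{i\le N}\int_0^m(\lambda(t+v)-g_i(v))^2dv\le m\varepsilon^2\quad\text{for all }t\in\mathbf R. \tag{2}$$

Neither the templates nor their number is known to the statistician.

We now construct the estimator. Let $n\ge10$ and $T=\lfloor n/2\rfloor$. We work in $L_2[0,T]$ and write $\|\cdot\|$ for $L_2$-norms. Let $\Pi_F$ be the orthogonal projection onto the functions that are constant on each interval $[j/F,(j+1)/F)$. For $t,t'\in[-m,T]$, the pieces starting at $t$ and $t'$ are compared by

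$$(\Delta g)(v)=\big(g(t+v)-g(t'+v)\big)\,\mathbf I\big(t+v,\ t'+v\in[0,T]\big),\quad 0\le v\le m. \tag{3}$$

The operator $\Delta:L_2[0,T]\to L_2[0,m]$ has norm at most 2.

Without looking at the data, we generate a random step function $\mu$. The idea is to guess which pieces are neighbors, and then to draw a function that nearly respects the guesses. Below, a *length* is uniform on $\{1,\dots,\lfloor T/2\rfloor\}$, and a *pair* for length $m$ is uniform on $[-m,T]^2$. An *integer combination* has independent coefficients $z\in\mathbf Z$ with probabilities proportional to $(1+z^2)^{-1}$. Eigenvectors and bases are chosen by a fixed measurable rule.

First draw $F$ with $\mathbf P(F=k)=1/(k(k+1))$, $k\ge1$. Then use one of the following schemes, each with probability $1/2$.

*Scheme 1.* Draw a length $m$, and draw $N$ uniformly from $\{1,\dots,T\}$. Cut $[0,T]$ into consecutive blocks $I_j=[jm,(j+1)m)$, the last of which is closed and may be shorter. Give the last block the label 0, and give the others independent uniform labels in $\{1,\dots,N\}$. Let $U$ consist of the functions in the range of $\Pi_F$ that agree, up to translation, on blocks with equal labels. Let $k_j$ be the number of blocks with the same label as $I_j$. Draw $M=256N\lceil\log(2FT)\rceil$ independent pairs $(t_i,t_i')$, with operators $\Delta_i$, and put

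$$\ell(t)=\sum_{j:\,I_j\cap[t,t+m]\ne\emptyset}\frac1{k_j},\qquad Q(g)=\sum_{i=1}^M\frac{\|\Delta_ig\|^2}{2(\ell(t_i)+\ell(t_i'))},\quad g\in U. \tag{4}$$

Let $V$ be spanned by eigenvectors of the quadratic form $Q$ for its $\min(12N,\dim U)$ smallest eigenvalues. Take for $\mu$ an integer combination of an orthonormal basis of $V$.

*Scheme 2.* Draw $J$ with the same law as $F$, a uniform index $j\in\{1,\dots,J\}$, and independent lengths $m_1,\dots,m_J$. Start with $A=\Pi_F$. In round $i$, draw $\lceil6T/m_i\rceil$ independent pairs for length $m_i$, and for each pair in turn replace $A$ by

$$PA,\qquad P=\mathrm{Id}-\tfrac14\Delta^*\Delta. \tag{5}$$

The operator $P$ moves the two pieces towards their mean. Let $A_i$ be the operator after round $i$. Let $V_i$ be spanned by the eigenvectors of $(\mathrm{Id}-A_i)^*(\mathrm{Id}-A_i)$ with eigenvalue at most $1/4$. Put $W_i=V_i+\dots+V_J$ and $W_{J+1}=\{0\}$. Take for $\mu$ an integer combination of orthonormal bases of the spaces $W_i\ominus W_{i+1}$, $j\le i\le J$. These are finite-dimensional spaces of step functions, because the ranges of $A_i$ and $A_i^*$ are.

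Let $\pi$ be the joint law of all the draws. Let $\bar\mu$ be the right-continuous version of $\mu$, truncated to $[0,L]$. With $\eta=1/(4L)$, put

$$w_t=\exp\Big\{2\eta\int_{(t,T]}\bar\mu\,dX-\eta\int_t^T\bar\mu^2(v)dv\Big\},\qquad q(t;X)=\frac{\int\bar\mu(t)\,w_t\,d\pi}{\int w_t\,d\pi}. \tag{6}$$

Write $X_u=X(u+\cdot)$. Our estimator is

$$\hat\lambda_n(s)=\frac1T\int_0^Tq(t;X_{s-t})\,dt,\qquad0\le s\le n/2. \tag{7}$$

It uses only the points in $(s,s+T]$. For $s>n/2$ we apply (7) at $n-s$ to the process reflected by $x\mapsto n-x$. The construction depends only on $n$ and $L$.

## 2. MAIN RESULTS

For an estimator $\tilde\lambda$, let

$$MSE(\tilde\lambda(s))=\mathbf E(\tilde\lambda(s)-\lambda(s))^2,\qquad R_n(\tilde\lambda,\lambda)=\frac1n\int_0^nMSE(\tilde\lambda(s))\,ds.$$

The word stationary means strictly stationary. The first theorem bounds the risk for each individual intensity.

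**Theorem 2.1.** *Suppose that (1) holds and $n\ge10$. Then*

$$R_n(\hat\lambda_n,\lambda)\le C\inf_{m\le n/5,\ 0<\varepsilon\le1}\Big\{\varepsilon^2+\frac{\log(2N_\lambda(m,\varepsilon))}m+\frac{N_\lambda(m,\varepsilon)\log^2n}n\Big\}, \tag{8}$$

*where $C$ depends only on $L$ and $\gamma$. If $\lambda$ is stationary, the same bound holds for $MSE(\hat\lambda_n(s))$ at every $s\in[0,n]$.*

Call a function $\Phi(m,\varepsilon)\in[1,\infty)$ an *envelope* if it is nondecreasing in $m$ and $\varepsilon\Phi(m,\varepsilon)$ is nonincreasing in $\varepsilon\in(0,1]$. The second condition is natural because the pieces of $\lambda$ form a curve in $L_2[0,m]$. Let $\mathcal F(\Phi)$ be the class of intensities satisfying (1) and $N_\lambda\le\Phi$. Put

$$r_n(\Phi)=\inf_{m\ge1,\ 0<\varepsilon\le1}\Big\{\varepsilon^2+\frac{\log(2\Phi(m,\varepsilon))}m+\frac{\Phi(m,\varepsilon)}n\Big\}. \tag{9}$$

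The three terms are the squared bias, the price of recognizing which template a piece resembles, and the price of learning the templates.

**Theorem 2.2.** *Suppose that the envelope $\Phi$ has the doubling property*

$$\Phi(2m,\varepsilon/2)\le2^D\Phi(m,\varepsilon)\quad\text{for all }m,\varepsilon, \tag{10}$$

*for some $D\ge1$. Then $R_n(\hat\lambda_n,\lambda)\le Cr_n(\Phi)$ for all $\lambda\in\mathcal F(\Phi)$ and $n\ge10$, where $C$ depends only on $L,\gamma,D$. If $\lambda$ is stationary, the same bound holds for $MSE(\hat\lambda_n(s))$ at every $s\in[0,n]$.*

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. For every envelope $\Phi$, every $n\ge10$ and every estimator $\tilde\lambda$, some non-random $\lambda\in\mathcal F(\Phi)$ satisfies*

$$R_n(\tilde\lambda,\lambda)\ge c\min\{1,r_n(\Phi)\}.$$

*For each $s\in[0,n]$, the same lower bound holds for $MSE(\tilde\lambda(s))$ at some stationary $\lambda\in\mathcal F(\Phi)$.*

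Let $R_n^*$ denote either the minimax value of $R_n$ over the non-random members of $\mathcal F(\Phi)$, or the minimax $MSE$ at a given $s\in[0,n]$ over its stationary members.

**Corollary 2.4.** *For every envelope and $n\ge10$,*

$$c\min\{1,r_n(\Phi)\}\le R_n^*\le C\,r_{n/\log^2n}(\Phi). \tag{11}$$

*Under (10), $R_n^*\asymp\min\{1,r_n(\Phi)\}$. For fixed $K,d\ge1$, as $n\to\infty$,*

$$R_n^*\asymp\Big(\frac{(\log n)^\kappa}n\Big)^{2/(2+d+2\kappa)}\quad\text{if }\Phi=Km^\kappa\varepsilon^{-d},\ \kappa\ge0, \tag{12}$$

$$R_n^*\asymp(\log n)^{-2(1-\kappa)/(d+2\kappa)}\quad\text{if }\Phi=\exp(Km^\kappa\varepsilon^{-d}),\ 0\le\kappa<1. \tag{13}$$

*The estimator $\hat\lambda_n$ attains all these upper bounds.*

**Proof:** A length $m>n/5$ in (9) may be replaced by $\lfloor n/5\rfloor\ge n/10$ at the expense of a constant factor, since $\log(2\Phi)\le\Phi$. Hence Theorems 2.1 and 2.3 give (11). Theorem 2.2 and $0\le\hat\lambda_n\le L$ give the statement under (10).

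It remains to evaluate $r_n(\Phi)$. Let $r$ be the right side of (12) or (13). The choice $m=\lceil r^{-1}\log n\rceil$, $\varepsilon^2=C'r$, with $C'$ large, gives $r_n(\Phi)=\mathcal O(r)$.

Conversely, suppose the three terms in (9) are each at most $y$, where $y=\mathcal O(r)$. In case (12), $\log\Phi\ge\log(1/\varepsilon)\ge c'\log n$. Hence $m\ge c'y^{-1}\log n$ and $ny\ge\Phi\ge(c'y^{-1}\log n)^\kappa y^{-d/2}$. In case (13), $x=\log\Phi$ satisfies $x\le\log n$ and $x\ge(x/y)^\kappa y^{-d/2}$. In both cases $y\ge c''r$.

Finally, the envelope in (12) satisfies (10), and the order in (13) is unchanged when $n$ is replaced by $n/\log^2n$. $\square$

The classes in (12), with suitable constants, contain the following intensities.

- Let $\lambda(t)=f(t/\tau_1,\dots,t/\tau_k)$, where $f$ is Hölder of order $\beta\le1$ on the torus and the periods are bounded away from zero. A grid on the torus gives $\kappa=0$ and $d=k/\beta$. The rate is $n^{-2\beta/(2\beta+k)}$, with no arithmetic condition on the periods. For $k=1$ this is the classical rate for a known period.
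- Let $\lambda$ be made of unit cycles of finitely many Lipschitz shapes that join continuously. Suppose the sequence of shapes has $\mathcal O(m^\kappa)$ distinct words of length $m$. Then $d=1$. The aperiodic Fibonacci and Thue–Morse sequences have $\kappa=1$.
- Let $\lambda(t)=f(\varphi_t(x))$, where $f$ is Lipschitz and $\varphi$ is a smooth flow on a compact $k$-dimensional manifold whose derivative is $\mathcal O((1+|t|)^a)$. A net of mesh of order $\varepsilon m^{-a}$ gives $\kappa=ak$ and $d=k$. The manifold, the flow, $f$ and $x$ are all unknown. This covers horocycle flows of compact hyperbolic surfaces, which are mixing and so have no frequencies to estimate.

The rates are optimal for the classes $\mathcal F(\Phi)$, and particular subclasses may admit faster ones. For arbitrary envelopes we do not close the gap in (11).

Stationarity cannot be dropped from the statements at a given point. A positive constant, and the same constant with one Lipschitz bump added, both have $N_\lambda=\mathcal O(m/\varepsilon)$, and they give equivalent laws of $X$. In particular our theorems do not contain the result of [14], which concerns a fixed point of a non-random cyclic intensity.

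Estimation from a single realization is studied under parametric assumptions in [10], for cyclic intensities in [8] and [14], for two periods in [9], and for finite sums of sinusoids in [5]. In Gaussian noise, [7] adapts to signals that an unknown time-invariant linear filter can recover.

Two papers on dynamical systems are closest to our setting. Lalley and Nobel [12] recover an orbit of an expansive map by averaging over matching pieces, provided the noise is bounded and small. McGoff and Nobel [15] use covering numbers to prove consistency of least squares within a given compact family of zero-entropy models. Neither paper gives minimax rates. Averaging over similar pieces is also the principle of non-local means [3], whose risk for piecewise smooth images is studied in [1]. The numbers $N_\lambda$ are covering numbers of the Bowen–Katok type, whose growth defines slow entropy (see [11]). We know of no earlier determination of minimax risk in terms of them.

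Fitting $N$ free templates to disjoint blocks takes about $Nm$ parameters even at unit resolution. For a Lipschitz cyclic intensity, that count yields $n^{-2/5}$ instead of $n^{-2/3}$. The factor $m$ is removed by the trace bound in Lemma A.1, which exploits the overlap of the pieces.

Several tools are borrowed. The weighted sampling in Scheme 1 follows graph sparsification [17], and the averaging in Scheme 2 follows randomized gossip [2]. Formulas (6) and (7) are a continuous-time progressive mixture [4], [19], applied to stationary data as in [6]. The lower bound uses Assouad's method.

**Remark 2.5.** The upper bounds reduce to an approximation problem with no noise. Put

$$\Gamma(\lambda)=-\log\int\exp\{-\|\lambda-\mu\|^2\}\,d\pi=\min_\nu\big\{\mathbf E_\nu\|\lambda-\mu\|^2+\mathrm{KL}(\nu,\pi)\big\}. \tag{14}$$

The second equality is the Gibbs variational formula, in which $\nu$ ranges over all laws of the draws. By Jensen's inequality,

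$$MSE(\hat\lambda_n(s))\le\frac1T\int_0^T\mathbf E\big(q(t;X_{s-t})-\lambda(s)\big)^2dt,\qquad s\le n/2.$$

For stationary $\lambda$ the right side equals $T^{-1}\mathbf E\|q(\cdot;X)-\lambda\|^2$. By Lemma A.3 this is at most $4LT^{-1}\mathbf E\Gamma(\lambda)$. For general $\lambda$, integrate over $s$ and substitute $u=s-t\in[-T,n/2]$ to get

$$\int_0^{n/2}MSE(\hat\lambda_n(s))\,ds\le\frac{4Ln}T\sup_u\mathbf E\Gamma(\lambda(u+\cdot)).$$

Conditions (1) and (2) are invariant under translation and reflection. Hence it suffices to bound $\mathbf E\Gamma(\lambda)$ by $Cn$ times the asserted rate.

We do so by choosing $\nu$ in (14), depending on the realization of $\lambda$. By the chain rule, $\mathrm{KL}(\nu,\pi)$ is a sum of contributions of the successive draws, which we call *costs*. Fixing a discrete draw at a value of probability $p$ costs $\log(1/p)$. We always fix the scheme and $F=\lceil T^{1/\gamma}\rceil$, at cost at most $C\log n$. Then (1) gives

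$$\mathbf E\|\lambda-\Pi_F\lambda\|^2\le\frac F2\int_{-1/F}^{1/F}\mathbf E\int_0^T(\lambda(v+u)-\lambda(v))^2dv\,du\le TLF^{-\gamma}\le L. \tag{15}$$

## 3. PROOF OF THEOREM 2.1

Fix $m\le n/5$, so that $m\le T/2$. Fix $\varepsilon$ and $N=N_\lambda(m,\varepsilon)$ templates as in (2). Since the risk is at most $L^2$, we may assume that $N\le T$.

Split each of the intervals $[-m,0)$, $[0,T-m]$ and $(T-m,T]$ according to the template nearest to the piece starting at $t$, breaking ties by the index. This gives at most $3N$ *cells*, and we ignore those of measure zero. Let $B(t)$ be the cell of $t$. A *matched pair* is obtained by drawing $t$ uniformly from $[-m,T]$ and then $t'$ uniformly from $B(t)$. Denote its law by $\rho$, and put $\theta=m/(T+m)$. The properties (A1)–(A3) of $\rho$ are proved in Lemma A.1.

We use Scheme 1 with these values of $m$ and $N$. Label every block except the last by its nearest template. These choices cost at most $(T/m)\log N+2\log T$. Let $g$ equal the translated template on each of these blocks, and equal $\lambda$ on the last block. Then $\Pi_Fg\in U$. By (2) and (15), the projection $\lambda_U$ of $\lambda$ onto $U$ satisfies

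$$\mathbf E\|\lambda-\lambda_U\|^2\le\mathbf E\|\lambda-\Pi_F\lambda\|^2+\mathbf E\|\lambda-g\|^2\le L+T\varepsilon^2. \tag{16}$$

Next we choose the pairs. Every $f\in U$ has $\int_{I_j}f^2\le\|f\|^2/k_j$. Hence

$$\|\Delta f\|^2\le2(\ell(t)+\ell(t'))\|f\|^2,$$

so each summand of $Q(f)$ lies between 0 and $\|f\|^2$. We also have $1/T\le\ell\le2$. A given block meets $[t,t+m]$ for a set of $t$ of measure at most $2m$, and $\sum_j1/k_j\le N+1\le2N$. Therefore

$$\bar\ell:=\mathbf E_\rho\ell(t)=\mathbf E_\rho\ell(t')\le4N\theta.$$

Draw the $M$ pairs independently from the law $\tilde\rho$ with density $(\ell(t)+\ell(t'))/(2\bar\ell)$ with respect to $\rho$. Then

$$\mathbf E_{\tilde\rho}Q(f)=\frac\sigma\theta\,\mathbf E_\rho\|\Delta f\|^2,\qquad\text{where }\sigma=\frac{M\theta}{4\bar\ell}\ge16\log(2FT). \tag{17}$$

The operator $S$ in (A2) has trace at most $6N$, so at most $12N$ of its eigenvalues exceed $1/2$. Let $U'$ consist of the elements of $U$ that are orthogonal to the corresponding eigenvectors. It has codimension at most $12N$ in $U$. By (A2) and (17),

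$$\mathbf E_{\tilde\rho}Q(f)\ge\tfrac\sigma2\|f\|^2\qquad(f\in U').$$

Let $H$ be the event that $Q(f)\ge\frac\sigma4\|f\|^2$ for all $f\in U'$. Since $\dim U'\le FT$, Lemma A.4 shows that $H$ fails with probability at most $FTe^{-\sigma/16}\le1/2$. Under $\nu$, we let the pairs have the law $\tilde\rho^{\otimes M}$ conditioned on $H$.

On $H$, the min-max principle shows that all but the $12N$ smallest eigenvalues of $Q$ are at least $\sigma/4$. Hence $\mathrm{dist}(\lambda_U,V)^2\le4Q(\lambda_U)/\sigma$. Conditioning on $H$ at most doubles the mean of a nonnegative variable. So (17) and (A1) give

$$\mathbf E_\nu\,\mathrm{dist}(\lambda_U,V)^2\le\frac8\theta\mathbf E_\rho\|\Delta\lambda_U\|^2\le\frac{16}\theta\mathbf E_\rho\|\Delta\lambda\|^2+64\|\lambda-\lambda_U\|^2.$$

Averaging over $\lambda$, and using (A1) and (16), we obtain

$$\mathbf E\,\mathbf E_\nu\,\mathrm{dist}(\lambda,V)^2\le C(1+T\varepsilon^2). \tag{18}$$

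We now bound the cost of the pairs. Since $d\tilde\rho/d\rho\le2T$, the density of $\tilde\rho$ with respect to the uniform law is at most $h=2T(T+m)/|B(t)|$. Note that $h\ge1$. By Jensen's inequality and (A3),

$$\mathbf E_{\tilde\rho}\log h\le\log(2T\,\mathbf E_\rho h)\le\log(12T^2N).$$

Allowing for the conditioning, the pairs cost at most

$$\log2+2M\log(12T^2N)\le CN\log^2n. \tag{19}$$

Finally, fix the coefficients of $\mu$ at the integers nearest to those of $\lambda$ in the basis of $V$. We have $\dim V\le12N$ and $\|\lambda\|^2\le L^2T$. By Lemma A.2, the squared rounding error and the cost together are at most $CN\log n$. Adding (18), (19) and the remaining costs in (14), we find

$$\mathbf E\Gamma(\lambda)\le C\Big\{T\varepsilon^2+\frac Tm\log(2N)+N\log^2n\Big\}.$$

By Remark 2.5, Theorem 2.1 follows. $\square$

## 4. PROOF OF THEOREM 2.2

We use Scheme 2, and first examine a single round. Suppose it has length $m\le T/2$, and that its pairs are independent matched pairs for $N=N_\lambda(m,\varepsilon)$ templates. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

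In (5) we have $0\le P\le\mathrm{Id}$, so $P^2\le P$ and $A$ is always a contraction. In particular $\mathrm{tr}(A^*SA)\le6N$. Apply (A2) to the images under $A$ of an orthonormal basis and sum. For given $A$ and $\lambda$, this yields

$$\mathbf E_\rho\|PA\|_{HS}^2\le\|A\|_{HS}^2-\tfrac14\mathbf E_\rho\|\Delta A\|_{HS}^2\le\Big(1-\frac\theta4\Big)\|A\|_{HS}^2+\frac\theta4\,6N. \tag{20}$$

Next put $f=\lambda-A\lambda$. Then $\lambda-PA\lambda=(\mathrm{Id}-P)\lambda+Pf$, and

$$\begin{aligned}\|\lambda-PA\lambda\|^2&=\langle\lambda,(\mathrm{Id}-P)\lambda\rangle+\langle f,Pf\rangle-\langle\lambda-f,P(\mathrm{Id}-P)(\lambda-f)\rangle\\&\le\tfrac14\|\Delta\lambda\|^2+\|\lambda-A\lambda\|^2.\end{aligned} \tag{21}$$

The round has between $6T/m$ and $7T/m$ steps, and $\theta/4\ge m/(6T)$. Let $A'$ be the operator at its end. From now on $\mathbf E$ includes the pairs. By (20), (21) and (A1),

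$$\mathbf E\|A'\|_{HS}^2\le\tfrac12\mathbf E\|A\|_{HS}^2+6N,\qquad\mathbf E\|\lambda-A'\lambda\|^2\le\mathbf E\|\lambda-A\lambda\|^2+7T\varepsilon^2. \tag{22}$$

By (A3) and Jensen's inequality, the round costs at most

$$\frac{7T}m\log(3N). \tag{23}$$

Thus a bounded number of neighbors per block halves the effective dimension, until it is of order $N$. About $\log n$ rounds are needed. We vary $m$ and $\varepsilon$ between rounds so that their errors and costs are summable.

Let $r=2r_n(\Phi)$. We may assume that $r\le1$, since the risk is at most $L^2$. As $\Phi$ is nonincreasing in $\varepsilon$, there is by (9) an $m$ such that $\Phi_0=\Phi(m,\sqrt r)$ satisfies

$$\Phi_0\le nr,\qquad\log(2\Phi_0)\le mr. \tag{24}$$

Every envelope has $\Phi(m,\varepsilon)\ge1/\varepsilon$. Hence $r\ge n^{-2/3}$, and so $\log^2n\le Cnr$.

Put $\alpha=1/(2D)$. For integers $i$, let

$$\varepsilon_i=2^{\alpha i}\sqrt r,\qquad m_i=\min\{m(1+|i|)^3,\lfloor T/2\rfloor\}.$$

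Let $i_0=\lceil\log_2(FT)\rceil$, and let $i_1\ge0$ be the largest integer with $\varepsilon_{i_1}\le1$. Both are at most $C\log n$. We use $i_0+i_1+1$ rounds, renumbered as $i=-i_0,\dots,i_1$, and take round 0 as the index $j$ of Scheme 2. Round $i$ has length $m_i$ and uses matched pairs for $N_i=N_\lambda(m_i,\varepsilon_i)$ templates. Fixing the number of rounds, the index and the lengths costs at most $C\log^2n$.

By (10) and the monotonicity of $\varepsilon\Phi(m,\varepsilon)$,

$$N_i\le C\Phi_0(1+|i|)^{3D}\times\begin{cases}2^{|i|/2},&i<0,\\2^{-\alpha i},&i\ge0.\end{cases} \tag{25}$$

By (23)–(25), all the pairs together cost at most

$$CT\sum_{i=-i_0}^{i_1}\big(\log(2\Phi_0)+|i|\big)\Big(\frac1{m(1+|i|)^3}+\frac1T\Big)\le C(nr+\log^2n)\le Cnr. \tag{26}$$

Now iterate (22), starting from $\|\Pi_F\|_{HS}^2=FT\le2^{i_0}$ and from (15). For $0\le i\le i_1$ we get

$$\mathbf E\|A_i\|_{HS}^2\le2^{-i}+6\sum_{l=-i_0}^i2^{l-i}N_l\le C\Phi_0(1+i)^{3D}2^{-\alpha i}\le Cnr\,2^{-\alpha i/2}, \tag{27}$$

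$$\mathbf E\|\lambda-A_i\lambda\|^2\le L+7T\sum_{l=-i_0}^i\varepsilon_l^2\le Cnr\,2^{2\alpha i}. \tag{28}$$

If we put $A_{i_1+1}=0$, the final bound in (28) also holds for $i=i_1+1$, because $\|\lambda\|^2\le L^2T$ and $\varepsilon_{i_1+1}>1$.

For $g\in V_i$ we have $\|g-A_ig\|\le\|g\|/2$, hence $\|A_ig\|\ge\|g\|/2$. On the orthogonal complement of $V_i$, the operator $(\mathrm{Id}-A_i)^*(\mathrm{Id}-A_i)$ is at least $1/4$. Therefore

$$\dim V_i\le4\|A_i\|_{HS}^2,\qquad\mathrm{dist}(\lambda,W_i)^2\le\mathrm{dist}(\lambda,V_i)^2\le4\|\lambda-A_i\lambda\|^2. \tag{29}$$

In particular $\mathbf E\,\mathrm{dist}(\lambda,W_0)^2\le Cnr$.

Fix the coefficients of $\mu$ by rounding those of $\lambda$. By (29), the space $W_i\ominus W_{i+1}$ has dimension at most $4\|A_i\|_{HS}^2$. The projection of $\lambda$ onto it has squared norm at most

$$\mathrm{dist}(\lambda,W_{i+1})^2\le4\|\lambda-A_{i+1}\lambda\|^2.$$

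Apply Lemma A.2 to each of these spaces. The function $G$ of that lemma is concave and nondecreasing. By Jensen's inequality, (27) and (28), the expected squared rounding error and cost together are at most

$$C\sum_{i=0}^{i_1}G\big(Cnr\,2^{-\alpha i/2},\ Cnr\,2^{2\alpha(i+1)}\big)\le Cnr\sum_{i\ge0}(1+i)2^{-\alpha i/2}\le Cnr.$$

Together with (26) and (14), this gives $\mathbf E\Gamma(\lambda)\le Cnr$. By Remark 2.5, Theorem 2.2 follows. $\square$

## 5. PROOF OF THEOREM 2.3

Let $r=\min\{1,r_n(\Phi)\}$, so that $nr\ge1$. Put

$$\varepsilon_0=\sqrt{r/3},\qquad a=\varepsilon_0/16,\qquad w=3/r,\qquad p=\lceil n/w\rceil\le4n/w.$$

For each $m$, one of the last two terms in (9), evaluated at $\varepsilon_0$, is at least $r/3=1/w$. Hence

$$2\Phi(m,\varepsilon_0)\ge\min\{e^{m/w},\,n/w\}\quad\text{for all }m. \tag{30}$$

Let $\psi(x)=\max\{0,\min(x,1-x)\}$. For a $p$-periodic sequence $\xi$ of signs, define

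$$\lambda_\xi(x)=\frac12+a\sum_{j\in\mathbf Z}\xi_j\,\psi(x/w-j).$$

This function takes values in $[0,1]$ and has Lipschitz constant $a/w\le1$, so it satisfies (1).

We first check that $\lambda_\xi\in\mathcal F(\Phi)$. For $\varepsilon\ge a$, the constant template $1/2$ suffices. For $\varepsilon<a$, round the starting point of a piece down to a multiple of $w/\lceil a/\varepsilon\rceil$. This changes the piece by at most $\varepsilon$ uniformly. The rounded piece is determined by one of $\lceil a/\varepsilon\rceil$ offsets and by $\lceil m/w\rceil+1$ consecutive signs. There are at most $\min\{2^{m/w+2},p\}$ such strings of signs. By (30),

$$N_{\lambda_\xi}(m,\varepsilon)\le\frac{2a}\varepsilon\cdot8\Phi(m,\varepsilon_0)=\frac{\varepsilon_0}\varepsilon\Phi(m,\varepsilon_0)\le\Phi(m,\varepsilon).$$

The same templates serve for every translate of $\lambda_\xi$. They therefore also serve for the stationary intensity $\lambda_\xi(\cdot+\zeta)$, where $\zeta$ is uniform on $[0,pw)$.

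Now let $\xi_1,\dots,\xi_p$ be independent fair signs, independent of $\zeta$, and fix $s\in[0,n]$. Condition on $\zeta$ and on all signs except the one that governs the intensity at $s$. Two intensities $\lambda_+$ and $\lambda_-$ remain. Their values at $s$ are $\frac12\pm y$, where $y$ is $a\psi$ evaluated at the fractional part of $(s+\zeta)/w$.

Since $pw\ge n$, the two intensities differ on a subset of $[0,n]$ of measure at most $w$. On that set $|\lambda_+-\lambda_-|\le a$ and $\lambda_++\lambda_-=1$. The Hellinger affinity of the two Poisson laws (see [16], Section 3.2) is therefore

$$\exp\Big\{-\frac12\int_0^n\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)^2\Big\}\ge e^{-wa^2/2}=e^{-1/512}.$$

By the Cauchy–Schwarz inequality, $\int\min(d\mathbf P_+,d\mathbf P_-)$ is at least half the squared affinity, and so at least $1/4$. Since $(x-y)^2+(x+y)^2\ge2y^2$ for all $x$, the average of the two mean squared errors at $s$ is at least $y^2/4$.

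As $\int_0^1\psi^2=1/12$, the squared error at $s$ has mean at least $a^2/48=r/36864$ when we average over $\xi$ and $\zeta$. Choosing the worst $\xi$ proves the assertion for stationary intensities. Integrating over $s$ first, and then choosing the worst $\xi$ and a suitable value of $\zeta$, proves it for non-random intensities. $\square$

## APPENDIX

The first lemma is the basis of both upper bounds. It says that matched pairs detect every function, apart from $\mathcal O(N)$ directions, however large $m$ is. The notation is that of the beginning of Section 3.

**Lemma A.1.** *Let $m\le T/2$, and let the $N$ templates satisfy (2). Then, for all $g\in L_2[0,T]$,*

$$\mathbf E_\rho\|\Delta g\|^2\le4\theta\|g\|^2,\qquad\mathbf E\,\mathbf E_\rho\|\Delta\lambda\|^2\le4m\varepsilon^2. \tag{A1}$$

*There is a positive semidefinite operator $S$, depending only on the cells, such that*

$$\mathbf E_\rho\|\Delta g\|^2\ge\theta\big(\|g\|^2-\langle g,Sg\rangle\big),\qquad\mathrm{tr}\,S\le6N. \tag{A2}$$

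*The density of $\rho$ with respect to the uniform law on $[-m,T]^2$ is $(T+m)|B(t)|^{-1}\mathbf I(t'\in B(t))$, and*

$$\mathbf E_\rho\frac{T+m}{|B(t)|}\le3N. \tag{A3}$$

**Proof:** The form of the density follows from the definition of $\rho$, and the left side of (A3) is the number of cells. The density is symmetric, so $t'$ is also uniform.

The first part of (A1) now follows from $(x-y)^2\le2x^2+2y^2$. For the second, let $\delta(t)$ be the minimum in (2). The two pieces have the same nearest template, so $\|\Delta\lambda\|^2\le2\delta(t)+2\delta(t')$. By Fubini's theorem and (2), the right side has mean at most $4m\varepsilon^2$.

To prove (A2), put $B_v=(B+v)\cap[0,T]$ for each cell $B$. Then

$$\begin{aligned}\mathbf E_\rho\|\Delta g\|^2&=\frac1{T+m}\int_0^m\sum_B\frac1{|B|}\int_{B_v}\int_{B_v}(g(x)-g(x'))^2dx\,dx'\,dv\\&=\frac2{T+m}\int_0^Tg(x)^2\int_0^mp(x,v)\,dv\,dx-\theta\langle g,Sg\rangle.\end{aligned}$$

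Here $p(x,v)$ is the fraction of the points $t'\in B(x-v)$ with $t'+v\in[0,T]$, and $S$ is defined by

$$\langle g,Sg\rangle=\frac2m\int_0^m\sum_B\frac1{|B|}\Big(\int_{B_v}g\Big)^2dv.$$

Its trace is $\frac2m\int_0^m\sum_B|B_v|/|B|\,dv\le6N$.

It remains to show that $\int_0^mp(x,v)dv\ge m/2$ for $x\in[0,T]$. Write $t=x-v$. If $t\in[0,T-m]$, then $p(x,v)=1$. If $t\in[-m,0)$, then every $t'\in B(t)$ with $t'\ge t$ satisfies $0\le x\le t'+v\le m$. Thus $1-p(x,v)$ is at most

$$|B(t)\cap(-\infty,t)|\,/\,|B(t)|.$$

This ratio integrates to $|B|/2$ over each cell $B$, and hence to $m/2$ over $[-m,0)$. The case $t\in(T-m,T]$ is symmetric. Since $m\le T/2$, the interval $[x-m,x]$ meets at most one of these two end intervals. So $\int_0^m(1-p(x,v))dv\le m/2$. $\square$

**Lemma A.2.** *Let $G(k,y)=k\log(e+y/k)$, with $G(0,y)=0$. This function is concave on $[0,\infty)^2$ and nondecreasing in each variable. If $c_1^2+\dots+c_k^2\le y$ and $z_i$ is an integer nearest to $c_i$, then $\sum_i(z_i-c_i)^2$ plus the cost of fixing the coefficients $z_1,\dots,z_k$ is at most $CG(k,y)$, with $C$ absolute.*

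**Proof:** The function $G$ is the perspective of the concave function $\log(e+y)$, and its partial derivatives are positive. Since $\sum_{z\in\mathbf Z}(1+z^2)^{-1}<4$, the value $z_i$ costs at most $\log(4(1+z_i^2))$. Moreover $|z_i|\le2|c_i|$. By concavity of the logarithm, the total is at most $k/4+k\log4+k\log(1+4y/k)$. $\square$

**Lemma A.3.** *If $\lambda$ is non-random and $0\le\lambda\le L$, then $\mathbf E\|q(\cdot;X)-\lambda\|^2\le4L\,\Gamma(\lambda)$.*

**Proof:** Let $Z_t=\int w_t\,d\pi$, and let $[\,\cdot\,]_t$ denote the mean under $Z_t^{-1}w_t\,d\pi$. Thus $q(t)=[\bar\mu(t)]_t$. Let $v(t)$ be the corresponding variance. Following $\log Z_t$ backwards from $Z_T=1$ gives

$$\log Z_0=\int_{(0,T]}\log\big[e^{2\eta\bar\mu(t)}\big]_t\,X(dt)-\eta\int_0^T\big(q(t)^2+v(t)\big)dt.$$

We have $2\eta|\bar\mu(t)-q(t)|\le1/2$, and $e^x\le1+x+x^2$ for $|x|\le1/2$. So the first integrand is at most $2\eta q(t)+4\eta^2v(t)$. This quantity depends only on the points in $(t,T]$. By the Mecke formula ([13], Theorem 4.1), $X(dt)$ may therefore be replaced by $\lambda(t)dt$ under the expectation. Since $4\eta\lambda\le1$, the variance terms have a nonpositive sum, and

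$$\mathbf E\log Z_0\le\eta\,\mathbf E\int_0^T(2\lambda q-q^2)=\eta\big(\|\lambda\|^2-\mathbf E\|q-\lambda\|^2\big).$$

For any $\nu$, Jensen's inequality gives $\log Z_0\ge\mathbf E_\nu\log w_0-\mathrm{KL}(\nu,\pi)$. Hence

$$\mathbf E\log Z_0\ge\eta\big(\|\lambda\|^2-\mathbf E_\nu\|\lambda-\bar\mu\|^2\big)-\mathrm{KL}(\nu,\pi).$$

Compare the two bounds, use $\|\lambda-\bar\mu\|\le\|\lambda-\mu\|$ and $\eta^{-1}=4L\ge1$, and minimize over $\nu$. $\square$

The last lemma is the matrix Chernoff inequality.

**Lemma A.4.** *Let $Y_1,\dots,Y_M$ be independent random symmetric $k\times k$ matrices with $0\le Y_i\le\mathrm{Id}$, and suppose that $\sum_i\mathbf EY_i\ge b\,\mathrm{Id}$ with $b>0$. Then the smallest eigenvalue of $\sum_iY_i$ is less than $b/2$ with probability at most $ke^{-b/8}$.*

**Proof:** This follows from Theorem 1.1 of [18], with $\delta=1/2$. $\square$
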